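# When Are Continuous Random Cone-wise Linear Systems Stable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous cone-wise linear maps $F(\mathbf v)=\mathbb M\mathbf v+\mathbb K|\mathbb H\mathbf v|$ on $\mathbb R^N$, which have up to $2^N$ cones. The matrices are norm limits of polynomials in Gaussian matrices, a class containing the symmetric rotationally invariant ensembles with connected spectrum and no outliers. Under a trace condition, we prove that the small-gain theorem holds with the normalized Hilbert–Schmidt norm in place of the operator norm, simultaneously for all initial conditions and all times. For two independent symmetric matrices with a common even or non-negative spectrum, glued along the coordinate hyperplanes, this gives the exact large-$N$ Lyapunov exponent. It is deterministic, is the same for random and for worst initial conditions, and equals $\ln(3\nu_+/4)$ for GOE matrices with edge $\nu_+$. When all cone matrices are symmetric, we find the exact stability threshold of the continuous-time flow without the trace condition. The proofs rest on a nonlinear form of strong convergence.

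---

May's criterion [1] reads the fate of a large system near a smooth equilibrium from the edge of one random spectrum. At an equilibrium where constraints bind, there is no single matrix to look at. The local dynamics is linear only inside cones, and deciding its stability is NP-hard already for two cones [2]. Dessertaine and Bouchaud [3] proposed to ask May's question for such systems. They switched between two rotationally invariant matrices according to the sign of one coordinate, and predicted a Lyapunov exponent that remains random at large $N$. They left richer cone structures open.

The systems that motivate the question differ from the two-cone model in two ways. An economy with many rationed markets has as many thresholds as variables, and a rule such as "trade is the minimum of supply and demand" is continuous. We therefore consider

$$
F(\mathbf v)=\mathbb M\mathbf v+\mathbb K\,|\mathbb H\mathbf v|,\tag{1}
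$$

with the absolute value taken coordinate by coordinate. We treat both the iteration $\mathbf v(t+1)=F(\mathbf v(t))$ and the flow $\dot{\mathbf v}=F(\mathbf v)$. For invertible $\mathbb H$, Eq. (1) is the general continuous map that is linear on the $2^N$ cones cut out by the rows of $\mathbb H$. Two examples are

$$
F(\mathbf v)=\mathbb A\mathbf v^+-\mathbb B\mathbf v^-,\qquad F(\mathbf v)=\min(\mathbb A\mathbf v,\mathbb B\mathbf v),\tag{2}
$$

where $\mathbf v^\pm=\max(\pm\mathbf v,0)$. In the first, each coordinate takes its column from $\mathbb A$ or $\mathbb B$ according to its own sign. Both have $\mathbb M=(\mathbb A+\mathbb B)/2$. The pair $(\mathbb K,\mathbb H)$ is $((\mathbb A-\mathbb B)/2,\,1)$ in the first and $(-1,\,(\mathbb A-\mathbb B)/2)$ in the second.

Let us specify the ensembles. Let $\mathbb W_1,\dots,\mathbb W_d$ be independent matrices with i.i.d. $\mathsf N(0,1/N)$ entries, and let $w_1,\dots,w_d$ be their free circular limits. Let $\mathcal A$ be the norm closure of the real polynomials in the $w_j,w_j^*$. We write $\tau$ for its trace and $\|X\|_2=\tau(X^*X)^{1/2}$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

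A random matrix $\mathbb X$ is *admissible*, with limit $X\in\mathcal A$, if for each $\varepsilon>0$ some real polynomial $p$ satisfies
$$\|X-p(w,w^*)\|\le\varepsilon\quad\text{and, w.h.p.,}\quad\|\mathbb X-p(\mathbb W,\mathbb W^\top)\|\le\varepsilon .$$
We always assume that $\mathbb M,\mathbb K,\mathbb H$ are admissible, with limits $M,K,H$. They may be dependent and non-symmetric.

We call the system *balanced* if $\tau(HM^kK)=0$ for all $k\ge0$. This holds for both maps (2) when $\mathbb A$ and $\mathbb B$ are independent copies of one admissible ensemble, because exchanging them changes the sign of this trace. Let $r(M)$ be the spectral radius of $M$ and $s(M)$ the largest real part of its spectrum. With $T(z)=H(z-M)^{-1}K$, define

$$
\nu_*=\inf\Big\{r>r(M):\sup_{|z|=r}\|T(z)\|_2<1\Big\},\qquad
\nu_*^{\rm c}=\inf\Big\{r>s(M):\sup_{\operatorname{Re}z=r}\|T(z)\|_2<1\Big\}.\tag{3}
$$

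**Theorem 1.** *Let the system be balanced. For every $r>\nu_*$ there is a constant $C$ such that, w.h.p., the iteration satisfies*
$$\|\mathbf v(t)\|\le Cr^t\|\mathbf v(0)\|\quad\text{for all }\mathbf v(0)\in\mathbb R^N\text{ and all }t\ge0 .$$
*For $r>\nu_*^{\rm c}$, the same holds for the flow with $e^{rt}$ in place of $r^t$.*

The classical small-gain theorem [4] gives this conclusion with the operator norm of $T(z)$ in Eq. (3). Theorem 1 needs only its root mean square singular value. The initial condition may be chosen with full knowledge of the matrices, and $t$ may be arbitrarily large compared with $N$. The next result shows that the bound is exact when the critical value of $z$ in Eq. (3) is real and lies to the right of the spectrum of $M$.

**Theorem 2.** *Let the system be balanced.*

*(a) Let $\mathbf v(0)\sim\mathsf N(0,I/N)$ be independent of the matrices. Under the iteration, $\|\mathbf v(t)\|$ converges in probability to a deterministic $a_t$ for each $t$. If $r>r(M)$ and $\|T(r)\|_2\ge1$, then $\limsup_t a_t^{1/t}\ge r$. If $M=M^*$, then $\limsup_t a_t^{1/t}\ge r(M)$.*

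*(b) If $r>s(M)$ and $\|T(r)\|_2=1$, then for each $\varepsilon>0$ there is w.h.p. a unit vector with $\|F(\mathbf v)-r\mathbf v\|\le\varepsilon$.*

In case (b), a rank-one change of $\mathbb M$ of norm at most $\varepsilon$ makes $e^{rt}\mathbf v$ an exact solution of the flow. If $r>0$, it also makes $r^t\mathbf v$ an exact solution of the iteration.

For symmetric ensembles of the kind used in [3], everything is explicit.

**Corollary.** *Let $\mathbb A,\mathbb B$ be independent, symmetric and rotationally invariant. Suppose they have the same limiting spectral law $\rho$, whose support is an interval $[\nu_-,\nu_+]$, and no outliers. Suppose also that $\rho$ is even or that $\nu_-\ge0$. For either map in Eq. (2), Theorem 1 applies and*
$$\limsup_{t\to\infty}t^{-1}\ln a_t=\ln\nu_* .$$
*Let $\mathfrak g(\omega)=\int\rho(d\nu)/(\omega-\nu)$. If some $\omega>\nu_+$ solves the first equation below, then $\nu_*$ is given by the second:*

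$$
-\frac{\mathfrak g'(\omega)}{\mathfrak g(\omega)^2}=\frac43,\qquad \nu_*=\omega-\frac1{2\mathfrak g(\omega)}.\tag{4}
$$

A solution exists whenever the density behaves as $(\nu_+-\nu)^\alpha$ at the edge with $-1<\alpha\le1$. For GOE matrices, Eq. (4) gives $\nu_*=\frac34\nu_+$. Thus for $1<\nu_+<4/3$, both $\mathbb A$ and $\mathbb B$ have a positive fraction of unstable eigenvalues, and yet every trajectory decays exponentially. No criterion that requires all the cone matrices to be stable can detect this.

A second class can be solved without balance. Suppose that $\mathbb M=\mathbb M^\top$ and $\mathbb K=\mathbb H^\top$, so that every cone matrix is symmetric, as in [3]. Let $\lambda_{\max}$ be the largest Lyapunov exponent of the flow over all initial conditions, with $t\to\infty$ at fixed $N$.

**Theorem 3.** *If $\mathbb M=\mathbb M^\top$, $\mathbb K=\mathbb H^\top$ and $H\ne0$, then $\lambda_{\max}$ converges in probability to the infimum $\nu_{\rm s}$ of the numbers $r$ for which some $\delta\in(0,1]$ satisfies*

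$$
\max\operatorname{spec}(M+\delta H^*H)<r,\qquad(1-\delta^2)\,\tau\big(H(r-M-\delta H^*H)^{-1}H^*\big)<\delta.\tag{5}
$$

*The flow is w.h.p. globally exponentially stable if $\nu_{\rm s}<0$, and w.h.p. has an exponentially divergent trajectory if $\nu_{\rm s}>0$.*

The proofs are in the Supplementary Material. Their common source is Theorem 4 there. It states that on any bounded number of vectors, however they are chosen, a Gaussian matrix acts as a creation operator plus an annihilation operator, and the created vectors have Gaussian coordinates.

Theorem 1 then has a short explanation. Let $P$ project on the created vectors, let $Q=1-P$, and put $x=\mathbb H\mathbf v$. Since the absolute value is even and 1-Lipschitz, $\|P|x|\|\le\|Qx\|$ up to a small error. Balance makes the linear part return $P|x|$ to $Qx$ with gain only $\|T\|_2$. Below threshold the non-Gaussian part of every trajectory therefore dies out, and the Gaussian part that remains also has gain $\|T\|_2$.

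Let us compare with earlier work. Dynamical mean-field theory [5] describes initial conditions independent of the disorder. The recursion behind Theorem 2(a) is of that type, and its closure for traceless matrices is familiar from message passing [6]. Deterministic certificates such as [7] cover all initial conditions but do not use the randomness. Strong convergence [8] covers all vectors, but only for linear questions. Collins and Yamagishi [9] recently obtained linear edge bounds by Gaussian comparison, and Montanari and Richard [10] used such a comparison for a maximum over one cone.

The use of Ghirlanda–Guerra identities to make overlap matrices symmetric is due to Panchenko [11]. It was applied in [12] to extend Gordon's inequality to matrix variables. Our Lemmas 1 and 2 are versions of that idea, for which we give short proofs but claim no novelty. The new step is Theorem 4, which lets a matrix and its transpose be reused inside a nonlinear recursion and so reaches general spectra.

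In conclusion, in the setting of the Corollary the Lyapunov exponent is self-averaging, and no carefully chosen perturbation grows at a faster exponential rate than a random one. This contrasts with the picture proposed for two cones, and May's sharp transition reappears at a new location.

Three questions remain open here. We do not prove or disprove the Lamperti law of [3] for the discontinuous two-cone model. Independent matrices with different spectra are in general not balanced, so Theorems 1 and 2 do not cover them. Finally, above threshold Theorem 2 gives unbounded amplification as $N\to\infty$, or divergence after an arbitrarily small perturbation. Divergence of the unperturbed system at fixed $N$ is proved only in Theorem 3.

---

# Supplementary Material

## I. Mapping to a Fock space

### A. Notation and statement

We write $X\cdot Y=\operatorname{Tr}X^\top Y$, and $\|\cdot\|_F$ for the associated norm. A *frame* is a matrix with orthonormal columns, and $\mathbf e=(1,0,\dots,0)$. We use without comment Gaussian concentration and the standard bounds on extreme singular values of Gaussian matrices [13].

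Letters $\alpha$ run over $1,\dots,d,\bar1,\dots,\bar d$, with $\bar{\bar\jmath}=j$ and $\mathbb W_{\bar\jmath}=\mathbb W_j^\top$. The Fock space $\mathcal F$ has as orthonormal basis the words in these letters. The empty word is $\Omega$, and $L_\alpha$ prepends the letter $\alpha$. Then $w_\alpha=L_\alpha+L_{\bar\alpha}^*$ and $\tau(X)=\Omega\cdot X\Omega$. This is a faithful trace on $\mathcal A$, and $\mathcal A\Omega$ is dense in the real Fock space [14]. We complexify when $z$ is complex.

Any family of isometries with mutually orthogonal ranges, indexed by the letters, defines a $*$-representation of the $C^*$-algebra generated by the $L_\alpha$ [15]. Such a representation is contractive and preserves order. We use the same symbol for an element and its image.

Put $P=\sum_\alpha L_\alpha L_\alpha^*$ and $Q=1-P$. On $\mathcal F$, $Q$ is the projection on $\Omega$. Hence in every representation, for $X$ in $\mathcal A$ or its complexification,

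$$
QXQ=\tau(X)Q,\qquad\|XQ\|\le\|X\|_2,\qquad\|QX\|\le\|X\|_2.\tag{S1}
$$

The two inequalities follow from the identity applied to $X^*X$ and $XX^*$.

A subspace $\mathcal G\subset\mathbb R^N$ is *$\varepsilon$-Gaussian* if all $g,g'$ in its unit ball satisfy

$$
|g\cdot\mathbf e|\le\varepsilon,\qquad\big|\,|g|\cdot g'\big|\le\varepsilon,\qquad\big|\,|g|\cdot|g'|-\mathbb E|Z||Z'|\,\big|\le\varepsilon,
$$

where $(Z,Z')$ is centred Gaussian with covariance the Gram matrix of $(g,g')$. By the uniform law of large numbers, the span of a fixed number of independent standard Gaussian vectors is $\varepsilon$-Gaussian w.h.p.

Given $N\times k$ matrices $U$ and $V=(V_\alpha)$, an *$\varepsilon$-model* of $(U,V)$ is a family of $N\times N$ matrices $\ell_\alpha$ such that:

1. their ranges are mutually orthogonal and lie in one $\varepsilon$-Gaussian subspace;
2. $\|\ell_\alpha\|\le1$ and $\ell_\alpha^\top\ell_\alpha U=U$;
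3. $\sum_\alpha\|V_\alpha-(\ell_\alpha+\ell_{\bar\alpha}^\top)U\|_F^2\le\varepsilon^2$.

Having a model is a deterministic property of $(U,V)$.

**Theorem 4.** *Fix $d,k,\varepsilon$. W.h.p., for every $U\in\mathbb R^{N\times k}$ with $\|U\|_F\le1$, the pair $(U,(\mathbb W_\alpha U)_\alpha)$ has an $\varepsilon$-model.*

### B. Symmetry of the overlaps

Let $(O_\sigma)_{\sigma\in\Sigma}$ be finitely many frames with $k$ columns. For two indices $\sigma^1,\sigma^2$, write $R=O_{\sigma^1}^\top O_{\sigma^2}$.

**Lemma 1.** *For each $\eta>0$ there is a random function $h$ on $\Sigma$, with $\mathbb Eh(\sigma)=0$ and $\mathbb Ee^{h(\sigma)}\le C(k,\eta)$, such that for every probability measure $\mu$ on $\Sigma$,*
$$\mathbb E\langle\|R-R^\top\|_F\rangle\le\eta .$$
*Here $\langle\cdot\rangle$ averages over independent replicas drawn from the measure proportional to $e^h\mu$.*

*Proof.* For $i<j$ let $a(\sigma^1,\sigma^2)=R_{ij}-R_{ji}$. Each kernel $\kappa\in\{a,a^2\}$ vanishes on the diagonal. It also has the form $\Psi(\sigma^1)\cdot\Psi'(\sigma^2)$ with $\|\Psi\|,\|\Psi'\|\le2$. For $a$, use the pairs of columns $(o_i,o_j)$ and $(o_j,-o_i)$; for $a^2$, use their tensor squares.

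Fix a small $b>0$ and put $\beta=b^{-3}$. Let $h$ be the sum, over all these kernels, of independent terms $\beta\,g\cdot(\Psi'+x\Psi)$, with $g$ standard Gaussian and $x$ uniform on $[0,b]$. The two moment conditions hold.

Consider one kernel, condition on the other terms and absorb them in $\mu$. Let $\mathbb E_g$ average over the remaining $g$. Put $\chi=g\cdot\Psi$ and $\phi(x)=\ln\int e^{\beta g\cdot(\Psi'+x\Psi)}d\mu$. Then
$$\phi'=\beta\langle\chi\rangle,\qquad\phi''=\beta^2\langle(\chi-\langle\chi\rangle)^2\rangle .$$
For $|x|\le2$, integration by parts gives $|\mathbb E_g\phi'|\le C\beta^2$, and concentration gives $\mathbb E_g|\phi-\mathbb E_g\phi|\le C\beta$. Integrating $\phi''$ shows that $\mathbb E_g\langle(\chi-\langle\chi\rangle)^2\rangle\le C/b$ on average over $x$. By convexity,

$$
|\phi'(x)-\mathbb E_g\phi'(x)|\le\mathbb E_g\phi'(x+u)-\mathbb E_g\phi'(x-u)+u^{-1}\sum_{y\in\{x,x\pm u\}}|\phi(y)-\mathbb E_g\phi(y)| .
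$$

For $u=b^2$, the right side has average at most $C\beta^2u/b+C\beta/u=2C\beta^2b$. Together these bounds give, on average over $x$,
$$\mathbb E_g\big\langle|\chi-\mathbb E_g\langle\chi\rangle|\big\rangle\le C\beta b .$$

Write $\kappa_{12}=\kappa(\sigma^1,\sigma^2)$, and so on. Integration by parts gives

$$
\mathbb E_g\langle\kappa_{12}\chi(\sigma^1)\rangle=\beta\,\mathbb E_g\langle\kappa_{12}^2-2\kappa_{12}\kappa_{13}\rangle+O(\beta b),\qquad\mathbb E_g\langle\chi\rangle=-\beta\,\mathbb E_g\langle\kappa_{12}\rangle+O(\beta b).
$$

Combining this with the concentration of $\chi$ and averaging over all variables,

$$
\mathbb E\langle\kappa_{12}^2-2\kappa_{12}\kappa_{13}\rangle+\mathbb E\big(\mathbb E_g\langle\kappa_{12}\rangle\big)^2=O(b).\tag{S2}
$$

Let $(p,q,r)=(a_{12},a_{23},a_{31})$. Since $a$ is antisymmetric, $\langle a_{12}\rangle=0$, and (S2) with $\kappa=a$ says that $\mathbb E\langle(p+q+r)^2\rangle=O(b)$. The polynomial
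$$p^4+q^4+r^4-2(p^2q^2+q^2r^2+r^2p^2)$$
is divisible by $p+q+r$, so its mean is $O(\sqrt b)$. That mean equals $3\,\mathbb E\langle a_{12}^4-2a_{12}^2a_{13}^2\rangle$. Now (S2) with $\kappa=a^2$ and Jensen's inequality give $(\mathbb E\langle a_{12}^2\rangle)^2=O(\sqrt b)$. Take $b$ small. ∎

### C. Comparison for affine functionals

Let $\mathbb W$ be $N\times N$ and $G,G'$ be $N\times k$, all with independent $\mathsf N(0,1/N)$ entries.

**Lemma 2.** *Fix $k$ and $B$. Uniformly over all families of frames $O_\sigma$, of $k\times k$ matrices with $\|m_\sigma\|_F\le B$, and of bounded functions $\psi$,*

$$
\mathbb E\sup_\sigma\big[\mathbb W\cdot O_\sigma m_\sigma O_\sigma^\top+\psi(\sigma)\big]\le\mathbb E\sup_\sigma\big[(GO_\sigma^\top+O_\sigma G'^\top)\cdot O_\sigma m_\sigma O_\sigma^\top+\psi(\sigma)\big]+o(1).
$$

*Proof.* Both processes are Lipschitz in $(O,m)$, with constants of bounded mean. At an arbitrarily small cost, we may round $m$ to a finite set independent of $N$ and keep one near-maximizer of $\psi$ in each cell of a net. At most $e^{cN}$ indices remain. The supremum for each value of $m$ fluctuates by $O(N^{-1/2})$, so it suffices to treat a single $m$.

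Let $X_\sigma$ be the process on the left plus an independent common $\mathsf N(0,\|m\|_F^2/N)$ variable. Let $Y_\sigma=G\cdot O_\sigma m+G'\cdot O_\sigma m^\top$ be the process on the right. Their covariances differ by $\Delta/N$, where

$$
\Delta=\operatorname{Tr}\big[m^\top(1-R)\,m\,(1-R)^\top\big].
$$

This vanishes when $\sigma^1=\sigma^2$. The symmetric part of $1-R$ is positive semidefinite, so $\Delta\ge-C\|R-R^\top\|_F$.

With an independent $h$ from Lemma 1, set

$$
\varphi(s)=\frac1{\beta N}\,\mathbb E\ln\sum_\sigma\exp\Big(\beta N\big[\sqrt sX_\sigma+\sqrt{1-s}\,Y_\sigma+\psi(\sigma)\big]+h(\sigma)\Big).
$$

Integration by parts gives $\varphi'=-\frac\beta2\mathbb E\langle\Delta\rangle$. By Lemma 1, applied conditionally on $X$ and $Y$, this is at most $C\beta\eta$. Hence

$$
\mathbb E\max(X+\psi)\le\varphi(1)\le\varphi(0)+C\beta\eta\le\mathbb E\max(Y+\psi)+\frac c\beta+\frac{\ln C(k,\eta)}{\beta N}+C\beta\eta .
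$$

Let $N\to\infty$, then $\eta\to0$, then $\beta\to\infty$. ∎

### D. Proof of Theorem 4

Let $S$ be the deterministic set of pairs $(U,V)$ with $\|U\|_F\le1$ and $\|V_\alpha\|_F\le3$ that have no $\varepsilon$-model. Suppose the theorem fails. Then, along a subsequence,

$$
D=\inf_{(U,V)\in S}\Big(\sum_\alpha\|V_\alpha-\mathbb W_\alpha U\|_F^2\Big)^{1/2}
$$

vanishes with probability bounded below. As $D$ is $\sqrt2$-Lipschitz in the entries, concentration gives $\mathbb ED^2\to0$.

Fix a large integer $n$ and write $\mathbb W_j=n^{-1/2}\sum_{l\le n}\mathbb W_{j,l}$, with independent Gaussian slices. For matrices $X_{j,l}$, with $X_{\bar\jmath,l}=X_{j,l}^\top$, define

$$
\Phi=\sum_\alpha\Big[\Big\|V_\alpha-\frac1{\sqrt n}\sum_lX_{\alpha,l}U\Big\|_F^2-\frac1n\sum_l\|X_{\alpha,l}U\|_F^2+\|U\|_F^2\Big].
$$

The subtraction makes $\Phi$ affine in each slice separately. The coefficient of $X_{j,l}$ is

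$$
-\frac2{\sqrt n}\big(Y_jU^\top+UY_{\bar\jmath}^\top\big),\qquad Y_\alpha=V_\alpha-\frac1{\sqrt n}\sum_{l'\ne l}X_{\alpha,l'}U.\tag{S3}
$$

Order the $dn$ slices. At stage $i$, the first $i$ slices are
$$X_{j,l}=G_{j,l}O_{j,l}^\top+O_{j,l}G_{j,l}'^\top,$$
and the others are $X_{j,l}=\mathbb W_{j,l}$. Here $G_{j,l},G'_{j,l}$ are new independent $N\times3k$ Gaussian matrices as in Lemma 2. Each $O_{j,l}$ is any frame with $3k$ columns whose range contains the columns of $U$. Let $\Phi_i$ be the infimum of $\Phi$ over $(U,V)\in S$ and over these frames.

*One replacement.* Condition on all matrices except those of slice $i+1$. For each configuration $\sigma$ of stage $i$, choose a frame $O_\sigma$ whose range contains the columns of $U,Y_j,Y_{\bar\jmath}$. Then (S3) has the form $O_\sigma m_\sigma O_\sigma^\top$.

When the conditioned matrices have norm at most 3, $m_\sigma$ is bounded and Lemma 2 applies to $-\Phi$. The complementary event has exponentially small probability, and $|\Phi|$ is bounded by a quadratic polynomial in the operator norms. Therefore
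$$\mathbb E\Phi_{i+1}\le\mathbb E\Phi_i+o(1).$$

*First stage.* For each $\alpha$, the $nN\times N$ matrix obtained by stacking the $\mathbb W_{\alpha,l}$ has least singular value at least $\sqrt n-1-o(1)$ w.h.p. Hence
$$\mathbb E\Phi_0\le\mathbb ED^2+4d/\sqrt n+o(1).$$

*Last stage.* Collect all the $G_{j,l},G'_{j,l}$ in one matrix $\Gamma$. It has a fixed number of columns, so $\Gamma^\top\Gamma\to I$ and its range is $\varepsilon$-Gaussian w.h.p. Replacing $\Gamma$ by $\Gamma(\Gamma^\top\Gamma)^{-1/2}$ changes $\Phi$ by $o(1)$ uniformly, so we may take its columns orthonormal. For any configuration, put

$$
\ell_j=\frac1{\sqrt n}\sum_lG_{j,l}O_{j,l}^\top,\qquad\ell_{\bar\jmath}=\frac1{\sqrt n}\sum_lG'_{j,l}O_{j,l}^\top .
$$

Then $\ell_j^\top\ell_j=\ell_{\bar\jmath}^\top\ell_{\bar\jmath}=n^{-1}\sum_lO_{j,l}O_{j,l}^\top$, so conditions 1 and 2 hold. Moreover,
$$n^{-1/2}\sum_lX_{\alpha,l}=\ell_\alpha+\ell_{\bar\alpha}^\top .$$
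Since $(U,V)\in S$, condition 3 fails, and the residual terms in $\Phi$ add up to more than $\varepsilon^2$. The triangle inequality and the orthonormality of $\Gamma$ give

$$
\Big(\sum_l\|X_{\alpha,l}U\|_F^2\Big)^{1/2}\le(\sqrt n+1)\|U\|_F .
$$

Thus $\mathbb E\Phi_{dn}\ge\varepsilon^2-6d/\sqrt n-o(1)$.

The three steps give $\varepsilon^2\le10d/\sqrt n$, which is false for large $n$. ∎

### E. Admissible matrices

**Proposition 5.** *Fix finitely many admissible matrices, and fix $k,B,\varepsilon$. W.h.p., for every $k$ vectors of $\mathbb R^N$ of norm at most $B$, there are an $\varepsilon$-Gaussian subspace $\mathcal G$ and a representation on a Hilbert space containing $\mathbb R^N$ such that*

$$
\|\mathbb Xu-Xu\|\le\varepsilon\tag{S4}
$$

*for each of these matrices $\mathbb X$ and vectors $u$. Moreover, for all $x\in\mathbb R^N$,*

$$
\operatorname{dist}(x,\mathcal G)\le\|Qx\|,\qquad\|P|x|\|\le\|Qx\|+\varepsilon\|x\|,\qquad\|P\mathbf e\|\le\varepsilon.\tag{S5}
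$$

*Proof.* Approximate the matrices by polynomials. Add to the list of vectors their images under all monomials up to the largest degree. After rescaling, apply Theorem 4 to this list with a sufficiently small tolerance.

On $\mathbb R^N\oplus\ell^2$, choose isometries $s_\alpha$ into $\ell^2$ with orthogonal ranges, and put

$$
\tilde\ell_\alpha(x\oplus x')=\ell_\alpha x\oplus s_\alpha\big((1-\ell_\alpha^\top\ell_\alpha)^{1/2}x\oplus x'\big).
$$

These are isometries with orthogonal ranges. For $u$ in the list, $\tilde\ell_\alpha u=\ell_\alpha u$ and $\tilde\ell_\alpha^*u=\ell_\alpha^\top u$. Induction on the degree proves (S4) for polynomials. Contractivity of the representation extends it to their limits.

The range of $P$ lies in $\mathcal G\oplus\ell^2$. Hence $\|Px\|\le\|P_{\mathcal G}x\|$ on $\mathbb R^N$, where $P_{\mathcal G}$ projects on $\mathcal G$. This gives the first and third bounds in (S5). For the second, put $g=P_{\mathcal G}x$. Then

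$$
\|P|x|\|\le\|P_{\mathcal G}|g|\|+\big\||x|-|g|\big\|\le\varepsilon\|x\|+\|x-g\|.\qquad∎
$$

In particular, (S4) gives $\|\mathbb X\|\le\|X\|+o(1)$ w.h.p. A diagonal choice of polynomials then shows that every $X\in\mathcal A$ is the limit of an admissible matrix. Admissibility is preserved by sums, products and transposition.

Below, $\approx$ denotes an error that tends to zero with $\varepsilon$ when the time horizon is fixed, uniformly in $N$ and in the vectors.

## II. Upper bound on the growth of all trajectories

### A. Discrete time

We prove Theorem 1. Choose $r_0$ with $r(M)<r_0<r$ and
$$\gamma=\sup_{|z|=r_0}\|T(z)\|_2<1,$$
and put $\gamma'=\sup_{|z|=r_0}\|T(z)\|$. Fix a horizon $n$.

For any trajectory with $\|v_0\|\le1$, let $x_t=\mathbb Hv_t$ and $y_t=|x_t|$. W.h.p. all these vectors, for $t\le n$, are bounded by a constant depending only on $n$ and the ensemble. Proposition 5 gives

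$$
v_t\approx M^tv_0+\sum_{s<t}M^{t-1-s}Ky_s,\qquad x_t\approx HM^tv_0+\sum_{s<t}T_{t-s}\,y_s,\tag{S6}
$$

where $T_k=HM^{k-1}K$, so that $\sum_{k\ge1}T_kz^{-k}=T(z)$.

Write $[u]^2=\sum_{t\le n}r_0^{-2t}\|u_t\|^2$. By Parseval's identity, a causal convolution has norm for $[\cdot]$ at most the supremum of the norm of its transfer function on $|z|=r_0$. Balance gives $\tau(T(z))=0$. Hence (S1) gives, on this circle,

$$
QT(z)=QT(z)P,\qquad\|QT(z)\|\le\gamma,\qquad\|T(z)Q\|\le\gamma .
$$

Choose $\varepsilon$ so small that each error in (S5) and (S6) is at most 1 in the norm $[\cdot]$. Put
$$b=1+\Big(\sum_{t\ge0}r_0^{-2t}\|HM^t\|^2\Big)^{1/2}.$$
We obtain

$$
[Qx]\le b+\gamma[Py],\qquad[Py]\le[Qx]+1,\qquad[y]=[x]\le b+\gamma[y]+\gamma'[Py].\tag{S7}
$$

The first two inequalities give $[Py]\le(b+1)/(1-\gamma)$. The third then bounds $[y]$ independently of $n$. Inserting this in the first formula of (S6) and using $r_0>r(M)$, we get
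$$\|v_t\|\le Cr_0^t\qquad(t\le n),$$
with $C$ independent of $n$.

Now choose $n$ such that $Cr_0^n\le r^n$. W.h.p. the last bound holds for every initial condition at once, and $F$ is positively homogeneous. We may therefore apply it on successive blocks of length $n$. This gives $\|v_t\|\le Cr^t\|v_0\|$ for all $t$.

### B. Continuous time

Choose $r_0\in(s(M),r)$ with $\gamma=\sup_{\operatorname{Re}z=r_0}\|T(z)\|_2<1$. On $[0,n]$, the functions $v,x,y$ are w.h.p. Lipschitz in time, with a constant independent of $N$ and of the initial condition in the unit ball. Applying Proposition 5 on a fine grid therefore gives (S4), with tolerance $2\varepsilon$, at all times in $[0,n]$.

Duhamel's formula replaces (S6), with kernel $He^{tM}K$. This kernel is traceless by balance, and its Laplace transform is $T(z)$. Use the norm $[u]^2=\int_0^ne^{-2r_0t}\|u_t\|^2dt$ and Plancherel's identity on the line $\operatorname{Re}z=r_0$. This gives (S7) again, hence $\|v_t\|\le Ce^{r_0t}$ on $[0,n]$ with $C$ independent of $n$. Iterating over blocks completes the proof. ∎

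## III. Trajectories generated by a random initial condition

### A. Mapping to a Gaussian process

Write $v_0=\mathbb W_0\mathbf e$, where $\mathbb W_0$ is one more independent Gaussian matrix. For $X$ in the algebra of the other letters, $\tau(Xw_0)=0$ and $\tau(w_0^*Xw_0)=\tau(X)$. Eq. (S6) holds with $v_0$ replaced by $w_0\mathbf e$.

We claim that

$$
Qx_t\approx0,\qquad Py_t\approx0\qquad(t\le n).\tag{S8}
$$

Indeed, suppose $Py_s\approx0$ for $s<t$. Since $P\mathbf e\approx0$, Eq. (S1) and balance give
$$Qx_t\approx\tau(HM^tw_0)\,\mathbf e+\sum_{s<t}\tau(T_{t-s})\,y_s=0 .$$
Then (S5) gives $Py_t\approx0$, which closes the induction.

By (S5), each $x_t$ is close to $\mathcal G$, so $y_i\cdot y_j$ is close to the corresponding Gaussian expectation. We now compute scalar products in (S6) using (S1). By induction on time, $x_t\cdot x_s$ converges in probability to $\mathbb EZ_tZ_s$, where the centred Gaussian process $Z$ is defined recursively by

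$$
\mathbb EZ_tZ_s=\tau\big((HM^t)^*HM^s\big)+\sum_{i<t,\;j<s}\tau(T_{t-i}^*T_{s-j})\,\mathbb E|Z_i||Z_j|.\tag{S9}
$$

The same computation for $v_t$ shows that $\|v_t\|$ has a deterministic limit $a_t$, with
$$a_t\ge\|M^t\|_2,\qquad\mathbb EZ_t^2\le\|H\|^2a_t^2 .$$

### B. Lower bound on the Lyapunov exponent

If $M=M^*$, faithfulness of $\tau$ gives $\|M^t\|_2^{1/t}\to r(M)$. This proves the last assertion of Theorem 2(a).

Now let $r>r(M)$ with $\|T(r)\|_2\ge1$, and suppose that $\limsup a_t^{1/t}<r$. Then $\hat Z=\sum_tr^{-t}Z_t$ and $\hat Y=\sum_tr^{-t}|Z_t|$ converge in $L^2$. Summing (S9) against $r^{-t-s}$ gives

$$
\mathbb E\hat Z^2=r^2\|H(r-M)^{-1}\|_2^2+\|T(r)\|_2^2\,\mathbb E\hat Y^2 .
$$

The first term on the right is positive because $T(r)\ne0$. Since $\hat Y\ge|\hat Z|$, this is a contradiction. Theorem 2(a) follows.

### C. Approximate eigenvectors

**Lemma 3.** *Let $\mathbb J$ be admissible, with $\tau(J)=0$ and $\|J\|_2=1$. Fix $\eta>0$ and finitely many admissible matrices $\mathbb X$. W.h.p. there is a vector $h$ for which all the quantities*

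$$
\big\|\mathbb J|h|-h\big\|,\qquad\|h\|-1,\qquad h\cdot|h|,\qquad|h|\cdot\mathbb X|h|-\tau(X)
$$

*are at most $\eta$ in absolute value.*

*Proof.* Apply Section III A to the balanced system $v_{t+1}=\mathbb J|v_t|$. Eq. (S9) gives $\mathbb EZ_t^2=1$. The numbers $c_t=\mathbb EZ_tZ_{t+1}$ satisfy $c_0=0$ and $c_{t+1}=\kappa(c_t)$, where $\kappa(c)=\mathbb E|Z||Z'|$ for standard Gaussians of correlation $c$. This function is continuous and at most 1, and $\kappa(c)>c$ for $c<1$. Hence $c_t\to1$.

Take $h=v_t$ for a large fixed $t$. This controls the first two quantities. The last two are controlled by (S8), (S5) and (S1). ∎

To prove Theorem 2(b), let $\mathbb Y$ be admissible with limit $(r-M)^{-1}K\in\mathcal A$, and put $\mathbb J=\mathbb H\mathbb Y$. Its limit $T(r)$ has zero trace, by balance and analytic continuation. Take $h$ from Lemma 3 and let $v=\mathbb Y|h|$.

Then $\|\mathbb Hv-h\|\le\eta$, so $\|v\|$ is bounded below. Also $\|(r-\mathbb M)\mathbb Y-\mathbb K\|\to0$ in probability, so

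$$
F(v)-rv=\mathbb K\big(|\mathbb Hv|-|h|\big)+o(1)=O(\eta).
$$

Normalizing $v$ finishes the proof. ∎

## IV. $\lambda_{\max}$ in the case of symmetric cone matrices

We prove Theorem 3. Put $x=\mathbb Hv$ and $f(v)=v\cdot\mathbb Mv+x\cdot|x|$. Then $f$ is $C^1$, $F=\frac12\nabla f$, and $\frac d{dt}\|v\|^2=2f(v)$. A maximizer of $f$ on the unit sphere satisfies $F(v)=f(v)v$. Consequently
$$\lambda_{\max}=\max_{\|v\|=1}f(v),\qquad\|v(t)\|\le e^{\lambda_{\max}t}\|v(0)\|,$$
with equality for the maximizer. It remains to find the limit of this maximum.

On $\mathcal F$, let
$$B_\delta=M+H^*(\delta P+\delta^{-1}Q)H .$$
This is a non-negative rank-one perturbation of $M+\delta H^*H$. Its spectrum lies below $r$ exactly when (5) holds. Thus
$$\nu_{\rm s}=\inf_{0<\delta\le1}\max\operatorname{spec}B_\delta .$$

### A. Upper bound

For real $g,u$ and $0<\delta\le1$,

$$
(g+u)|g+u|\le\delta g^2+\delta^{-1}u^2+2\delta gu+(1-\delta^2)g|g| .
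$$

Indeed, the right side minus the left is convex in $u$, and vanishes with its derivative at $u=\delta|g|$.

Apply Proposition 5 to any unit vector $v$. Sum the last inequality over coordinates, with $g=P_{\mathcal G}x$ and $u=x-g$. We have $g\cdot u=0$, $g\cdot|g|\approx0$ and $\|u\|\le\|Qx\|$. Hence, up to a vanishing error,

$$
x\cdot|x|\le\delta\|x\|^2+(\delta^{-1}-\delta)\|Qx\|^2,\qquad f(v)\le v\cdot B_\delta v\le\max\operatorname{spec}B_\delta .
$$

The last step uses that representations preserve order. Therefore $\lambda_{\max}\le\nu_{\rm s}+o(1)$ w.h.p.

### B. Lower bound

For a real unit vector $\xi\in\mathcal F$, let $p=\|PH\xi\|$ and $q=\|QH\xi\|$. Put

$$
I(\xi)=\inf_{0<\delta\le1}\xi\cdot B_\delta\xi=\xi\cdot M\xi+\begin{cases}2pq,&q\le p,\\ p^2+q^2,&q\ge p.\end{cases}
$$

When $H\xi\ne0$, the optimal value of $\delta$ is $\delta(\xi)=\min(1,q/p)$. We first show that for each $\theta<\nu_{\rm s}$, some $\xi$ has $I(\xi)>\theta$.

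The set $V_\delta$ of real unit vectors with $\xi\cdot B_\delta\xi>\theta$ is non-empty. It is also connected up to sign. To see this, shrink to zero the spectral component of $\xi$ in $(-\infty,\theta]$, normalizing along the way.

Suppose that $I\le\theta$ everywhere. Then on $V_\delta$ we have $H\xi\ne0$ and $\delta(\xi)\ne\delta$. By connectedness, $\delta(\xi)-\delta$ has a single sign on $V_\delta$. Each sign occurs on an open set of values of $\delta$. The sign is negative at $\delta=1$. It is positive for small $\delta$, as one sees by fixing any $\xi$ with $q>0$. This contradicts the connectedness of $(0,1]$.

By density and continuity, we may take $\xi=Y\Omega$ with $Y$ a real polynomial, $\|Y\|_2=1$, $I(\xi)>\theta$ and $p>0$. Changing the sign of $Y$ if needed, $q=\tau(HY)$. The element $J=(HY-q)/p$ then has $\tau(J)=0$ and $\|J\|_2=1$.

Apply Lemma 3 to $\mathbb J=(\mathbb H\mathbb Y-q)/p$ and put $v=\mathbb Y|h|$. Up to errors $O(\eta)$,

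$$
\|v\|^2=1,\qquad v\cdot\mathbb Mv=\xi\cdot M\xi,\qquad\mathbb Hv=ph+q|h|,\qquad\|h^\pm\|^2=\tfrac12 .
$$

It follows that
$$f(v)=\xi\cdot M\xi+\tfrac12(p+q)^2-\tfrac12(p-q)|p-q|+O(\eta)=I(\xi)+O(\eta).$$
So $\lambda_{\max}>\theta$ w.h.p. ∎

## V. Computation of $\nu_*$ for two independent symmetric matrices

### A. Admissibility and the critical frequency

We prove the Corollary. Realize $\mathbb A$ with the eigenvectors of the GOE matrix $\mathbb X=(\mathbb W_1+\mathbb W_1^\top)/\sqrt2$, listing both spectra in increasing order. The limiting supports are intervals and there are no outliers. The ordered eigenvalues therefore converge uniformly to continuous quantile functions.

Hence $\|\mathbb A-\phi(\mathbb X)\|\to0$ in probability for a continuous function $\phi$, and the Weierstrass theorem shows that $\mathbb A$ is admissible. Realize $\mathbb B$ in the same way from $\mathbb W_2$. The limits $A,B$ are free and identically distributed, so the system is balanced.

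Put $D=(A-B)/2$. For both maps (2),

$$
\|T(z)\|_2^2=\int\frac{m(d\nu)}{|z-\nu|^2},
$$

where $m$ is the spectral measure of $M$ in the vector $D\Omega$. On a circle $|z|=r>\|M\|$, this is largest at $z=r$. That is immediate when $M\ge0$. When $\rho$ is even, $m$ is even, and the claim follows from convexity in $\cos\arg z$.

So either $\nu_*>\|M\|$ and $\|T(\nu_*)\|_2=1$, or $\nu_*=\|M\|$. In both cases, Theorems 1 and 2(a) give $\limsup t^{-1}\ln a_t=\ln\nu_*$.

### B. Stieltjes transform

Let $\mathfrak f=1/\mathfrak g$. Subordination for the sum of two free copies [16] states that, for large $z$, the conditional expectation of $(z-M)^{-1}$ on the algebra of $A$ is

$$
2(\omega-A)^{-1},\qquad\text{where}\quad z=\omega-\tfrac12\mathfrak f(\omega).
$$

Writing $D=(A-z)+(z-M)$, we find

$$
\tau\big(D(z-M)^{-1}D\big)=2\tau\big((A-z)^2(\omega-A)^{-1}\big)+\tau(A)-z=\omega-\tau(A)-\mathfrak f(\omega).
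$$

Differentiating in $z$ gives, for real $z$,

$$
\|T(z)\|_2^2=\frac{\mathfrak f'(\omega)-1}{1-\mathfrak f'(\omega)/2}.\tag{S10}
$$

By the Nevanlinna representation, $\mathfrak f'=-\mathfrak g'/\mathfrak g^2$ decreases to 1 on $(\nu_+,\infty)$. As long as $\mathfrak f'<2$, the map $\omega\mapsto z$ has an analytic inverse. The Stieltjes transform $2\mathfrak g(\omega(z))$ of $M$ then continues analytically along the real axis. The corresponding $z$ thus lies to the right of the spectrum of $M$, and (S10) remains valid there.

The right side of (S10) equals 1 exactly when $\mathfrak f'=4/3$, which proves Eq. (4). For edge exponents $-1<\alpha\le1$, $\mathfrak f'$ diverges at $\nu_+$, so a solution exists. For the semicircle law of radius $\nu_+=2\sigma$, we have $\mathfrak f'=1/(1-\sigma^2\mathfrak g^2)$. Hence $\mathfrak g=1/(2\sigma)$, $\omega=5\sigma/2$ and $\nu_*=3\sigma/2$. ∎
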